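# The Exact Worst-Case Loss of Local Optima in Joint Uplink Power Control, Beamforming and Bandwidth Allocation under Bounded Rise over Thermal

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Distributed algorithms for joint power control, receive beamforming and bandwidth allocation stop at stationary points of a non-convex problem. We determine exactly how far from optimal such a point can be, for single-antenna mobiles with individual power limits and linear receivers. The loss of a point is the factor by which all SIRs of a competing allocation must be divided before that allocation stops being better. Its worst case depends on two numbers: the fairness order $\alpha$ of the utilities, measured in SIR, and a bound $\rho$ on the rise over thermal.**

**If $\alpha\ge1$ and the bound holds at full power, the worst-case loss is an explicit three-parameter maximum. For proportional fairness at a rise of 6 dB it is about 0.5 dB. If $\alpha>1$ and the bound holds only at the stationary point, with arbitrary power limits, the worst-case loss is 1 for $\rho\le\alpha$ and $\big[\frac{\alpha-1}{\rho-1}(\rho/\alpha)^{\alpha/(\alpha-1)}\big]^{2-1/\alpha}$ for $\rho>\alpha$. For weighted sum rate, with fixed bandwidths and the bound at full power, it is $\rho^2-\rho+1/\rho$. These bounds hold for any number of users, cells and antennas. Each is approached by strict local maxima of weighted utilities in networks with at most six users and two antennas per base station.**

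## I. Introduction

### A. Overview and Related Work

Lan, Hande and Chiang [1] posed the problem of maximizing uplink utility jointly over powers, receive beamformers and bandwidths. They gave a distributed algorithm for finding a stationary point, and proved global optimality for one base station and two users at limited power. In every simulation their algorithm found the global optimum. They left open whether it always does. This paper answers the quantitative question behind theirs: how much can be lost by stopping at a stationary point?

Nothing is lost in several special cases. With fixed beamformers and fair utilities, the problem is convex in the logarithms of the powers [2], [3]. Recent work on general interference functions still assumes this log-convexity [4], which adaptive receivers can destroy. With adaptive receivers, global solutions are known for fixed SIR targets [5] and for max-min fairness [6].

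For sums of utilities, Stańczak, Feistel and Tomecki [7], [8] proved local convergence and studied utilities of increasing relative concavity. They noted that the utilities admitting a convex formulation were not known. The WMMSE and fractional programming methods [9], [10] also guarantee stationarity only. Global methods [11] have no polynomial time bound, and sum-rate maximization is NP-hard [12]. We know of no earlier tight bound on the quality of stationary points for these problems.

The form of our answer follows work on the price of anarchy. There, inequalities for individual agents are summed against an equilibrium condition, and very small networks turn out to be extremal [13], [14]. Our estimate for a single receiver is an instance of Choi's inequality for positive maps [15], applied after the noise has been divided among the interferers. We prove it directly.

### B. Summary of Results, Organization, and Notation

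- For fair utilities, the loss of a stationary point in any network is bounded by a functional of one random pair of scalars (Section III). Under two explicit conditions, a two-cell network realizes this functional (Section IV).
- For order $\alpha\ge1$ and rise over thermal at most $\rho$ at full power, the exact worst-case loss is the function $G(\alpha,\rho)$ of Theorem 1 (Section V). It is also exact for the utility simulated in [1], for which non-global local maxima exist whenever $\rho>2$.
- For order $\alpha>1$, the rise over thermal measured at the stationary point gives an exact closed-form bound, whatever the power limits. For $\alpha=1$ no finite bound of this kind exists (Theorem 2, Section V).
- For concave utilities, including weighted sum rate, with fixed bandwidths and the bound at full power, the exact worst-case loss is $\rho^2-\rho+1/\rho$ (Theorem 3, Section VI).

The results apply to any stationary point, however it was found. We do not study the convergence of particular algorithms.

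Vectors and matrices are set in bold, and $(\cdot)^H$ is the conjugate transpose. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for matrices. All random variables take finitely many values. Throughout, $\rho>1$.

## II. System Model and Problem Formulation

### A. System Model

There are $M$ single-antenna mobile stations (MSs), each served by a base station (BS) with $K$ antennas. The noise variance is normalized to one. Let $\mathbf h_{ij}\in\mathbb C^K$ be the channel from MS $j$ to the BS serving MS $i$, with $\mathbf h_{ii}\ne0$. Let $C_i$ be the set of other MSs that interfere with link $i$. The interference-plus-noise covariance of that link is

$$\mathbf A_i(\mathbf p)=\mathbf I+\sum_{j\in C_i}p_j\mathbf h_{ij}\mathbf h_{ij}^H .$$

The SIR is maximized by the MMSE beamformer $\mathbf w_i=\mathbf A_i^{-1}\mathbf h_{ii}$, which gives

$$\gamma_i(\mathbf p)=p_i\,r_i(\mathbf p),\qquad r_i(\mathbf p)=\mathbf h_{ii}^H\mathbf A_i(\mathbf p)^{-1}\mathbf h_{ii}. \tag{1}$$

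We define the *rise over thermal* as

$$\mathrm{RoT}(\mathbf p)=\max_i\lambda_{\max}\big(\mathbf A_i(\mathbf p)\big).$$

Counting a link's own signal can only increase this number, so our upper bounds also hold under that convention.

### B. Optimization Problem Formulation

After (1) is substituted, **Problem OVERALL** of [1] reads

$$\begin{aligned}\text{maximize}\quad&U(\boldsymbol\gamma(\mathbf p),\mathbf b)=\sum_i u_i(\gamma_i(\mathbf p),b_i)\\ \text{subject to}\quad&0\preceq\mathbf p\preceq\mathbf p^m,\quad \mathbf b\succ0,\\ &\textstyle\sum_{i\text{ in cell }n}b_i=B^m\ \text{ for every cell }n.\end{aligned}\tag{2}$$

**Problem B** is the same problem with $\mathbf b$ fixed.

For $\alpha\ge1$ put $k=1-1/\alpha$ and

$$\phi(t)=\frac{t^{1-\alpha}-1}{1-\alpha},\qquad \psi(t)=\frac{1-t^{-k}}{k}.$$

Both functions mean $\log t$ when $\alpha=1$. Both are increasing, concave and at most $t-1$.

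*Definition 1:* A continuously differentiable utility $u(\gamma,b)$ has *order* $\alpha$ if $\partial_\gamma u>0$, $\partial_bu\ge0$, and $u$ is a concave function of the pair $(\phi(\gamma),\phi(b))$.

Such a utility tends to $-\infty$ as $\gamma\to0$, so only positive powers matter. There are two main examples.

1) A smooth increasing $u(\gamma)$ has order $\alpha$ exactly when $-\gamma u''/u'\ge\alpha$. This includes the weighted $\alpha$-fair utilities $a\phi(\gamma)$ with $a>0$ [16]. For fixed bandwidth, order 1 is the assumption of [1] that $u$ is concave in $\log\gamma$.

2) Let $\beta=b\log_2(1+B^m\gamma/b)$ be the QoS metric of [1]. Since $\log\log(1+e^t)$ is concave, $\log\beta$ is concave in $(\log\gamma,\log b)$. Hence every $\alpha$-fair utility of $\beta$ with $\alpha\ge1$ has order 1, though not in general a higher order.

### C. Stationary Points and Their Loss

A feasible point of (2) is *stationary* if no feasible direction has positive derivative. When all SIRs are positive, this is equivalent to stationarity with the beamformers kept as variables. Indeed, the only critical beamformers with positive SIR are the multiples of $\mathbf w_i$.

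For $\mathbf p\succ0$ define

$$\lambda_i=\gamma_i\,\partial_\gamma u_i,\qquad P_{ij}=-\frac{\partial\log r_i}{\partial\log p_j}=\frac{p_j|\mathbf w_i^H\mathbf h_{ij}|^2}{r_i}\quad(j\in C_i),$$

with $P_{ij}=0$ for $j\notin C_i$. The row sums of $\mathbf P$ are less than one because $r_i=\mathbf w_i^H\mathbf A_i\mathbf w_i$. The gradient of the objective with respect to $\log\mathbf p$ is

$$\boldsymbol\nu=(\mathbf I-\mathbf P^T)\boldsymbol\lambda. \tag{3}$$

At a stationary point, every feasible $(\mathbf p',\mathbf b')$ satisfies

$$\boldsymbol\nu\succeq0,\qquad\sum_j\nu_j\Big(\frac{p_j'}{p_j}-1\Big)\le0,\qquad\sum_i\partial_bu_i\,(b_i'-b_i)\le0. \tag{4}$$

*Definition 2:* The *loss* of $(\mathbf p,\mathbf b)$ is the least $g\ge1$ such that

$$U(\boldsymbol\gamma(\mathbf p')/g,\mathbf b')\le U(\boldsymbol\gamma(\mathbf p),\mathbf b)\quad\text{for all feasible }(\mathbf p',\mathbf b').$$

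A loss of 1 means global optimality. For $u_i=\log\gamma_i$, the loss is the optimal geometric mean SIR divided by the attained one. Since $\beta(\gamma/g,b)\ge\beta(\gamma,b)/g$, a bound on the loss in SIR also bounds the loss in rate.

## III. Reduction to a Scalar Problem

Consider one antenna with interference-to-noise ratio $y$, and multiply the interference by $x$. The interference's original share of interference plus noise, and the factor by which the SIR changes, are

$$\theta(y)=\frac y{1+y},\qquad R(x,y)=\frac{1+y}{1+xy}=\frac1{1+\theta(y)(x-1)}.$$

For a positive random pair $(X,Y)$ define

$$\bar R=E\,R(X,Y),\qquad\bar L=E[\theta(Y)\psi(X)],\qquad J=\bar R\;\psi^{-1}(\bar L). \tag{5}$$

The first lemma shows that an arbitrary array is dominated by a mixture of such single antennas.

*Lemma 1:* Let $\mathbf p,\mathbf p'\succ0$ and $x_j=p_j'/p_j$. Suppose that $\mathbf y\succ0$ satisfies

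$$\sum_{j\in C_i}\frac{p_j}{y_j}\mathbf h_{ij}\mathbf h_{ij}^H\preceq\mathbf I. \tag{6}$$

Put $(x_0,y_0)=(1,\rho-1)$. Then there is a random pair $(X_i,Y_i)$, with values among the pairs $(x_j,y_j)$, such that

$$\frac{r_i(\mathbf p')}{r_i(\mathbf p)}\le E\,R(X_i,Y_i),\qquad\sum_jP_{ij}f(x_j)=E[\theta(Y_i)f(X_i)] \tag{7}$$

for every function $f$ with $f(1)=0$.

*Proof:* Let $\mathbf E_0\succeq0$ be the right side of (6) minus the left side. For $j\in C_i$ let $\mathbf E_j=p_j\mathbf h_{ij}\mathbf h_{ij}^H/\theta(y_j)$. Write $R_j=R(x_j,y_j)$. Summing over $C_i\cup\{0\}$ gives

$$\mathbf A_i(\mathbf p)=\sum_j\mathbf E_j,\qquad\mathbf A_i(\mathbf p')=\sum_j\mathbf E_j/R_j.$$

Let $\mathbf w$ and $\mathbf v$ be the MMSE beamformers at $\mathbf p$ and $\mathbf p'$. Give the pair $(x_j,y_j)$ the probability $\pi_j=\mathbf w^H\mathbf E_j\mathbf w/r_i(\mathbf p)$. These probabilities sum to one, and $P_{ij}=\theta(y_j)\pi_j$ for $j\in C_i$. This proves the identity in (7). By the Cauchy–Schwarz inequality,

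$$r_i(\mathbf p')^2=\Big|\sum_j\mathbf v^H\mathbf E_j\mathbf w\Big|^2\le\sum_j\frac{\mathbf v^H\mathbf E_j\mathbf v}{R_j}\,\sum_jR_j\mathbf w^H\mathbf E_j\mathbf w=r_i(\mathbf p')\,r_i(\mathbf p)\sum_j\pi_jR_j,$$

which is the inequality in (7). ■

Stationarity lets us merge the mixtures of all the receivers into one.

*Lemma 2:* Let the utilities have order $\alpha\ge1$. Let $(\mathbf p,\mathbf b)$ be stationary and $(\mathbf p',\mathbf b')$ feasible, with $\mathbf p'\succ0$. Suppose that (6) holds for every $i$. Then some random pair with values among the $(x_j,y_j)$ satisfies

$$U(\boldsymbol\gamma(\mathbf p')/J,\mathbf b')\le U(\boldsymbol\gamma(\mathbf p),\mathbf b).$$

*Proof:* Scale $U$ so that $\sum_i\lambda_i=1$. Let $(X,Y)$ equal $(X_i,Y_i)$ with probability $\lambda_i$. Put $z_i=r_i(\mathbf p')/r_i(\mathbf p)$ and $\bar x=\psi^{-1}(\bar L)$. By (3), (4) and (7),

$$\sum_i\lambda_iz_i\le\bar R,\qquad\sum_i\lambda_i\psi(x_i)=\bar L+\sum_j\nu_j\psi(x_j)\le\psi(\bar x).$$

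Since $\psi(x/\bar x)=\bar x^k(\psi(x)-\psi(\bar x))$, the second inequality gives $\sum_i\lambda_i\psi(x_i/\bar x)\le0$.

For all $x,z>0$ we have

$$\phi(xz)\le\psi(x)+z-1.$$

To see this, note that $\phi(xz)-z$ is concave in $z$ and is largest at $z=x^{-k}$, where equality holds. Apply this inequality to $x_i/\bar x$ and $z_i/\bar R$, and sum with weights $\lambda_i$. The result is

$$\sum_i\lambda_i\,\phi(x_iz_i/J)\le0. \tag{8}$$

Now $x_iz_i=\gamma_i(\mathbf p')/\gamma_i(\mathbf p)$. The tangent inequality for the concave functions of Definition 1 therefore gives

$$U(\boldsymbol\gamma(\mathbf p')/J,\mathbf b')-U(\boldsymbol\gamma(\mathbf p),\mathbf b)\le\sum_i\lambda_i\phi(x_iz_i/J)+\sum_ib_i\,\partial_bu_i\;\phi(b_i'/b_i).$$

The first sum is nonpositive by (8). The second is nonpositive by $\phi(t)\le t-1$ and (4). ■

## IV. An Extremal Two-Cell Network

We now construct a network in which all of the preceding inequalities become tight together.

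Let $(X,Y)$ take the values $(x_1,y_1)$ and $(x_2,y_2)$ with probabilities $m_1,m_2>0$, where $x_1<1<x_2$. Put $x_0=1$, and for $c=1,2$ write $R_c=R(x_c,y_c)$ and $\theta_c=\theta(y_c)$. Define

$$\kappa=\frac{\bar R}{1-k\bar L},\qquad q_c=\frac{R_1-\kappa x_c^{-k}}{R_1-R_2}\quad(c=0,1,2). \tag{9}$$

Note that $q_1\le q_0\le q_2$. We call the distribution *realizable* if

$$q_1\ge0,\qquad q_2\le1, \tag{10}$$

$$2\theta_2(1-q_2)<\alpha(1-\theta_2q_2)(1-\theta_2q_2+\theta_2q_1). \tag{11}$$

*Lemma 3:* Let the distribution be realizable and let $0<J'<J$. There is an instance of Problem B with two cells, three MSs per cell, $K=2$ and weighted $\alpha$-fair SIR utilities, in which $\mathbf p=\mathbf 1$ is a strict local maximum with loss greater than $J'$. In this instance,

$$\mathrm{RoT}(\mathbf 1)=1+\max(y_1,y_2),\qquad\mathrm{RoT}(\mathbf p^m)=1+\max(y_1,x_2y_2).$$

*Proof:* Each cell has one MS of each class $c=0,1,2$, with power limits $1,1,x_2$ respectively. Only MSs of the other cell interfere. The channel from class $c$ to its own BS is

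$$\Big(\sqrt{(1-q_c)(1+y_1)},\ \sqrt{q_c(1+y_2)}\Big)^T.$$

The channels from classes $0,1,2$ to the other BS are $\mathbf 0$, $(\sqrt{y_1},0)^T$ and $(0,\sqrt{y_2})^T$. This gives the stated values of RoT. If tildes mark the powers in the other cell, then

$$\gamma_c=p_c\big[(1-q_c)R(\tilde p_1,y_1)+q_cR(\tilde p_2,y_2)\big]. \tag{12}$$

Give class $c$ the utility $\Lambda_c\phi(\gamma_c)$, where

$$\Lambda_1=m_1\theta_1,\qquad\Lambda_2=m_2\theta_2,\qquad\Lambda_0=1-\Lambda_1-\Lambda_2>0.$$

At $\mathbf p=\mathbf 1$ all SIRs equal one, so $U=0$ and $\lambda_c=\Lambda_c$.

*Stationarity.* We have $\sum_c\Lambda_c\psi(x_c)=\bar L$, and hence $\sum_c\Lambda_c\kappa x_c^{-k}=\bar R$. By (9), $\sum_c\Lambda_cq_c=m_2$. Equations (3) and (12) now give

$$\nu_0=\Lambda_0,\qquad\nu_1=\Lambda_1-\theta_1m_1=0,\qquad\nu_2=\Lambda_2-\theta_2m_2=0.$$

*Loss.* Let $p_c'=x_c$ in both cells, and let $\bar x=\psi^{-1}(\bar L)$. By (9) and (12), $\gamma_c(\mathbf p')=\kappa x_c^{1/\alpha}$. Since $\kappa=\bar R\bar x^k$, this equals $J(x_c/\bar x)^{1/\alpha}$. Using $\phi(t^{1/\alpha})=\psi(t)/\alpha$, we obtain

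$$U(\boldsymbol\gamma(\mathbf p')/J)=\frac2\alpha\sum_c\Lambda_c\psi(x_c/\bar x)=0.$$

Thus $U(\boldsymbol\gamma(\mathbf p')/J')>U(\boldsymbol\gamma(\mathbf 1))$.

*Second order.* Give the two class-2 MSs the powers $e^t$ and $e^{\tilde t}$, and keep the other powers at one. With $s_c=\theta_2q_c$, equation (12) yields

$$\log\gamma_c=1_{\{c=2\}}\,t-s_c\tilde t+\tfrac12s_c(2\theta_2-1-s_c)\tilde t^2+O(|\tilde t|^3).$$

Also $\phi(e^z)=z-\frac{\alpha-1}2z^2+O(|z|^3)$ and $\sum_c\Lambda_cs_c=\Lambda_2$. Summing over the six MSs shows that the Hessian form of $U$ in $(t,\tilde t)$ is

$$Q\,(t^2+\tilde t^2)-2(\alpha-1)\Lambda_2s_2(t-\tilde t)^2,$$

where

$$Q=\Lambda_2\big[2(\theta_2-s_2)-\alpha(1-s_2)^2\big]-\alpha(\Lambda_0s_0^2+\Lambda_1s_1^2).$$

Since $s_0\ge s_1\ge0$,

$$\Lambda_0s_0^2+\Lambda_1s_1^2\ge s_1(\Lambda_0s_0+\Lambda_1s_1)=s_1\Lambda_2(1-s_2).$$

Condition (11) therefore gives $Q<0$, and the form is negative definite.

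*Strictness.* Replace $\nu_1=0$ by a small positive number in both cells, and take $(\mathbf I-\mathbf P^T)^{-1}\boldsymbol\nu$ as the new weights. By continuity, the Hessian stays negative definite and the loss stays above $J'$. Classes 0 and 1 are now at their limits with positive derivatives, while class 2 has zero gradient and a negative definite Hessian. These are the second-order sufficient conditions for a strict local maximum. ■

## V. Exact Loss for Fair Utilities

### A. Rise over Thermal at Full Power

Define

$$G(\alpha,\rho)=\sup_X\ E\Big[\frac{1+Y}{1+XY}\Big]\;\psi^{-1}\Big(E\Big[\frac{Y\,\psi(X)}{1+Y}\Big]\Big),\qquad Y=\frac{\rho-1}{\max(1,X)}, \tag{13}$$

where $X$ ranges over positive random variables. Appendix A proves the following lemma.

*Lemma 4:* The function $G$ is finite, and $G(\alpha,\rho)=1$ if and only if $\rho\le2\alpha$. For $\rho>2\alpha$, the supremum is attained by a realizable two-point distribution.

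Thus (13) is a maximum over the three parameters $x_1,x_2,m_1$.

*Theorem 1:* (**Worst-Case Loss**) Let the utilities have order $\alpha\ge1$, and let $\mathrm{RoT}(\mathbf p^m)\le\rho$. Then every stationary point of Problem OVERALL or Problem B has loss at most $G(\alpha,\rho)$. No smaller constant is valid, even for strict local maxima of Problem B with two cells, three MSs per cell, two antennas and weighted $\alpha$-fair SIR utilities.

*Proof:* Given a feasible $\mathbf p'\succ0$, take $y_j=(\rho-1)/\max(1,x_j)$. Then

$$\frac{p_j}{y_j}=\frac{\max(p_j,p_j')}{\rho-1}\le\frac{p_j^m}{\rho-1},$$

so (6) holds. Lemma 2 gives the upper bound.

If $G=1$, there is nothing more to prove. Otherwise apply Lemma 3 to the distribution of Lemma 4. It has $y_1=x_2y_2=\rho-1$, so $\mathrm{RoT}(\mathbf p^m)=\rho$. ■

The two-user condition in [1, Theorem 2] involves the correlation between the channels. It can permit higher powers, and it is not contained in Theorem 1.

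### B. Rise over Thermal at the Operating Point

A network may operate far below its power limits. The next theorem uses only the covariances at the operating point, which the BSs already estimate to form their beamformers. For $\alpha>1$ let $H(\alpha,\rho)=1$ when $\rho\le\alpha$, and let

$$H(\alpha,\rho)=\left[\frac{\alpha-1}{\rho-1}\Big(\frac\rho\alpha\Big)^{\frac\alpha{\alpha-1}}\right]^{2-\frac1\alpha}\quad\text{when }\rho>\alpha. \tag{14}$$

*Theorem 2:* (**Measured Certificate**) Let the utilities have order $\alpha>1$, and let the power limits be arbitrary. A stationary point of Problem OVERALL or Problem B with $\mathrm{RoT}(\mathbf p)\le\rho$ has loss at most $H(\alpha,\rho)$. In particular, it is globally optimal if $\mathrm{RoT}(\mathbf p)\le\alpha$.

No smaller constant is valid, even for strict local maxima in six-user instances of the kind described in Theorem 1. For $\alpha=1$, the loss of such maxima is unbounded for every $\rho>1$.

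*Proof:* For the upper bound we may assume $\rho\ge\alpha$. The choice $y_j=\rho-1$ satisfies (6). Write $\theta=1-1/\rho$ and $R(x)=1/(1-\theta+\theta x)$.

The function $x^kR(x)$ is largest at $x_1=(\alpha-1)/(\rho-1)$, where $R(x_1)=\rho/\alpha$. Call its maximum $\mu$. For any $X$, put $t=EX^{-k}$. Then $\bar R\le\mu t$ and $1-k\bar L=1/R(t)$. Hence

$$J\le\mu\,t\,R(t)^{1/k}=\mu\,\big(t^kR(t)\big)^{1/k}\le\mu^{1+1/k}=H(\alpha,\rho).$$

Lemma 2 gives the upper bound.

For tightness let $\rho>\alpha$, so that $x_1<1$. Take $y_1=y_2=\rho-1$ and $m_1=x_1^{1+k}$, and let $x_2\to\infty$. Then

$$t\to x_1,\qquad\bar R\to m_1R_1,\qquad\kappa\to m_1R_1^2,\qquad J\to H(\alpha,\rho).$$

We check that the distribution is realizable for large $x_2$. First, $\kappa x_1^{-k}\to x_1R_1^2<R_1$, so $q_1>0$. Next, $k<1$ and $R_2=O(1/x_2)$ give $\kappa x_2^{-k}>R_2$, so $q_2<1$. Finally $q_2\to1$, so the left side of (11) tends to zero, while its right side is at least $\alpha(1-\theta)^2$. Lemma 3 therefore applies.

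For $\alpha=1$ take $y_1=y_2=\rho-1$, $x_1=1/2$ and $m_1=1/\rho$. Every $q_c$ equals $m_2$, and (11) reduces to the true inequality $\theta(1+m_1)<1$. As $x_2\to\infty$ we have $\bar R\ge m_1$ and $\bar L\to\infty$, so $J\to\infty$. Lemma 3 completes the proof. ■

The worst case survives two natural restrictions of the model. The proof is in Appendix B.

*Corollary 1:*

1) Consider Problem OVERALL with the unweighted utility $\sum_i\log\beta_i$ simulated in [1]. Over networks with two cells, two antennas, any number of MSs and $\mathrm{RoT}(\mathbf p^m)\le\rho$, the supremum of the loss of local maxima is $G(1,\rho)$.

2) Consider Problem B with one BS at which all MSs interfere, and with any number of MSs and antennas. For stationary points, the constants in Theorems 1 and 2 cannot be lowered.

*Remark:* Condition (4) holds for every convex set of powers that is closed under lowering a power. In particular, one may impose $\mathrm{RoT}(\mathbf p)\le\rho$ as a constraint and leave the power limits arbitrary. The bound of Theorem 2 is then unchanged. The componentwise maximum of two feasible vectors has RoT at most $2\rho-1$, so the proof of Theorem 1 also gives the bound $G(\alpha,2\rho-1)$. We do not claim that these bounds are tight for the constrained problem.

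## VI. Exact Loss for Weighted Sum Rate

Lemma 1 also determines the worst case when no fairness is assumed. Put

$$S(\rho)=\rho^2-\rho+1/\rho.$$

*Theorem 3:* (**Sum Rate**) In Problem B, let each $u_i$ be increasing, concave and differentiable on $[0,\infty)$, and let $\mathrm{RoT}(\mathbf p^m)\le\rho$. Then every stationary point has loss at most $S(\rho)$. In particular, a stationary point of the weighted sum rate attains at least the fraction $1/S(\rho)$ of the optimum. Both statements are tight for strict local maxima with three single-antenna links.

*Proof:* Let $V(x)=\rho(x-1)$ for $x\ge1$ and $V(x)=(x-1)/\rho$ for $x\le1$. Take $y=(\rho-1)/\max(1,x)$, write $R=R(x,y)$, and recall that $\theta(y)(x-1)=1/R-1$.

If $x\ge1$, then $1/\rho\le R\le1$ and

$$R+\theta(y)V(x)=R+\rho(1/R-1)\le S.$$

If $x\le1$, then $1\le R\le\rho$ and

$$R+\theta(y)V(x)=R+\frac{1/R-1}\rho\le\rho-\frac1\rho+\frac1{\rho^2}\le S.$$

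The last step holds because the difference of its two sides is $(\rho-1)^2-(1-1/\rho)^2\ge0$.

Let $\mathbf p,\mathbf p'\succ0$ be feasible, and put $z_i=r_i(\mathbf p')/r_i(\mathbf p)$. Condition (6) holds as in Theorem 1, so Lemma 1 gives $z_i+\sum_jP_{ij}V(x_j)\le S$. Since $1/\rho\le z_i\le\rho$, we also have $(x_i-1)z_i\le V(x_i)$. Adding these two inequalities and multiplying by $\gamma_i(\mathbf p)$ yields

$$\gamma_i(\mathbf p')\le S\gamma_i(\mathbf p)+\sum_j\frac{\partial\gamma_i(\mathbf p)}{\partial p_j}\Big[\rho(p_j'-p_j)^+-\frac{(p_j-p_j')^+}\rho\Big]. \tag{15}$$

By continuity, (15) also holds when some powers vanish.

Now let $\mathbf p$ be stationary. Multiply (15) by $u_i'(\gamma_i(\mathbf p))$ and sum over $i$. Each bracket has the sign of $p_j'-p_j$, so stationarity makes the total derivative term nonpositive. Hence

$$\sum_iu_i'(\gamma_i(\mathbf p))\big(\gamma_i(\mathbf p')/S-\gamma_i(\mathbf p)\big)\le0,$$

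and concavity bounds the loss by $S$. The statement on sum rate follows from $\log(1+\gamma/S)\ge S^{-1}\log(1+\gamma)$.

For tightness, take three links with unit power limits and the weighted sum of SIRs

$$\frac{p_0}{1+(\rho-1)p_2}+\varepsilon p_1+(1-\varepsilon)\frac{\rho(\rho-1)p_2}{1+(\rho-1)p_1}.$$

At $(1,1,0)$ the gradient is $(1,\varepsilon,-\varepsilon(\rho-1))$. This vertex is therefore a strict local maximum, and its value is $1+\varepsilon$. The value at $(1,0,1)$ is $1/\rho+(1-\varepsilon)\rho(\rho-1)$, so the ratio tends to $S$ as $\varepsilon\to0$.

To pass from SIRs to rates, multiply the direct gains by a small $\delta$. Since $\delta^{-1}\log(1+\delta\gamma)\to\gamma$ together with its derivative, the signs of the gradient persist and the ratio converges. ■

## VII. Numerical Values

Table I lists some values of the three functions. The entries of $G$ that exceed 1 are rounded numerical evaluations of (13). No proof depends on them.

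**TABLE I.** Worst-case loss factors.

| Utility | RoT bounded at | $\rho=2$ | $\rho=4$ | $\rho=10$ |
|---|---|---|---|---|
| Order 1 ($G$) | full power | 1 | 1.13 | 2.25 |
| Order 2 ($G$) | full power | 1 | 1 | 1.10 |
| Order 2 ($H$) | operating point | 1 | 1.54 | 4.63 |
| Weighted sum rate ($S$) | full power | 2.5 | 12.25 | 90.1 |

At a full-power rise of 6 dB, a proportionally fair stationary point is within about 0.53 dB of the optimum in every network. At the same rise, a strict local maximum of the weighted sum rate can deliver less than a twelfth of the optimum.

## VIII. Conclusion and Future Work

Stationary points of the joint uplink problem need not be globally optimal, even for the utility simulated in [1]. Under a bounded rise over thermal at full power, however, their loss is bounded independently of the size of the network. We have found its exact worst case for each fairness order $\alpha\ge1$ and, with fixed bandwidths, for weighted sum rate. For order $\alpha>1$, a measurement at the operating point already gives a tight guarantee.

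We have not determined the exact loss for orders strictly between 0 and 1, under an explicit RoT constraint, or in the downlink. Our results also concern worst-case channels. The loss under random channels, such as those simulated in [1], may be much smaller.

## Appendix A: Proof of Lemma 4

Put $y(x)=(\rho-1)/\max(1,x)$, $R(x)=R(x,y(x))$ and $L(x)=\theta(y(x))\psi(x)$. The function $R$ decreases strictly from $\rho$ to $1/\rho$. The function $L$ tends to $-\infty$ at 0 and to 0 at $\infty$. Moreover $L\le\rho-1$ and $kL\le1-1/\rho$, so $J$ is bounded. The choice $X\equiv1$ gives $G\ge1$.

*Attainment.* By Carathéodory's theorem, three atoms suffice to produce any pair $(\bar R,\bar L)$. Take a maximizing sequence whose probabilities converge and whose atoms converge in $[0,\infty]$.

An atom tending to 0 must have vanishing probability, since otherwise $J\to0$. Moving it to 1 increases $\bar L$ and changes $\bar R$ by $o(1)$. Moving an atom that tends to $\infty$ to 1 increases $\bar R$ and changes $\bar L$ by $o(1)$. The modified sequence therefore converges to a maximizer.

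*First-order conditions.* Fix a maximizer and define $\kappa$ by (9). We have

$$d\log J=\frac{d\bar R+\kappa\,d\bar L}{\bar R}.$$

Mixing in a small mass at an arbitrary point cannot increase $J$. Hence every atom maximizes $R(x)+\kappa L(x)$ over $x>0$. Differentiating, and writing $\theta=\theta(y(x))$, we find that each atom satisfies

$$\kappa x^{-k}=\begin{cases}xR(x)^2<R(x),&x<1,\\ 1=R(x),&x=1,\\ R(x)+\kappa(1-\theta)\psi(x)>R(x),&x>1.\end{cases} \tag{16}$$

For the middle case, both one-sided derivatives at $x=1$ equal $\theta(\kappa-1)$.

*When $G=1$.* For fixed $y$,

$$\frac\partial{\partial x}\big[R(x,y)+\theta(y)\psi(x)\big]=\frac{\theta(y)}{x^{1+k}}\Big(1-\frac{f(xy)}{f(y)}\Big),\qquad f(t)=\frac{t^{1+k}}{(1+t)^2}.$$

The function $f$ increases up to $t=2\alpha-1$ and decreases afterwards.

If $\rho\le2\alpha$, then $y(x)$ and $xy(x)$ are both at most $2\alpha-1$. Integrating from 1 to $x$, with $y$ held at $y(x)$, gives $R(x)+L(x)\le1$. Thus $\bar L\le1-\bar R\le\psi(1/\bar R)$, and $J\le1$.

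If $\rho>2\alpha$, the same derivative shows that $R(x)+L(x)>1$ for $x$ slightly below 1. The distribution $X\equiv1$ has $\kappa=1$, so it violates the first-order condition. Hence $G>1$.

*Two atoms.* Let $G>1$. The number $1-kL(x)=1-\theta+\theta x^{-k}$ lies between 1 and $x^{-k}$. By (16), at each atom the quantity $R(x)-\kappa(1-kL(x))$ therefore has the sign of $1-x$. Its mean is zero by the definition of $\kappa$. Since $X\not\equiv1$, there are atoms on both sides of 1.

All the points $(R(x),L(x))$ given by atoms lie on one line, and $R$ is strictly monotone. We may therefore keep only the two extreme atoms $x_1<1<x_2$, with positive probabilities, without changing $(\bar R,\bar L)$.

*Realizability.* Condition (10) follows from (16). Both atoms maximize $R+\kappa L$, so

$$R_1-R_2=\kappa\big(\theta_2\psi(x_2)-\theta_1\psi(x_1)\big).$$

Here $\psi(x_1)<0<\psi(x_2)$ and $\theta_2<\theta_1$. Together with (9) and (16), this gives

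$$\theta_2(1-q_2)=(1-\theta_2)\frac{\kappa\theta_2\psi(x_2)}{R_1-R_2}<1-\theta_2,$$

$$\theta_2(q_2-q_1)=k\,\frac{\kappa\theta_2\big(\psi(x_2)-\psi(x_1)\big)}{R_1-R_2}\le k.$$

The first inequality says that $2\theta_2(1-q_2)<1-\theta_2q_2$. The second says that $\alpha(1-\theta_2q_2+\theta_2q_1)\ge1$. Together they prove (11). ■

## Appendix B: Proof of Corollary 1

Only the lower bounds need proof, and only when the constant exceeds 1. Fix $J'$ below the constant, and start from the network that Lemma 3 supplies in the proof of the corresponding theorem.

*Part 1.* Here $\alpha=1$. Let $F$ be the weighted log-SIR objective of that network. Choose a compact neighborhood $\mathcal N$ of $\mathbf 1$ among the positive feasible powers on which $F$ is maximized only at $\mathbf 1$. Every continuous function that is uniformly close enough to $F$ on $\mathcal N$ has a maximum in the relative interior of $\mathcal N$.

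Approximate the class weights by rationals $n_c/n$. Replace each MS of class $c$ by $n_c$ copies, dividing its cross channel by $\sqrt{n_c}$. The interference then depends only on the mean power of each group of copies, and $\mathrm{RoT}(\mathbf p^m)$ is unchanged.

The function $\log\beta$ is concave in $(\gamma,b)$. Equalizing powers and bandwidths within each group therefore never lowers $\sum_i\log\beta_i$. Thus a local maximum among equalized allocations is a local maximum among all allocations.

Now multiply all direct power gains by $\delta\to0$. We have $\beta\le B^m\gamma/\ln2$, with asymptotic equality for fixed $b$ as $\gamma\to0$. Hence

$$\max_{\mathbf b}\sum_i\log\beta_i=\sum_i\log\gamma_i+\text{const}+o(1).$$

This holds uniformly on $\mathcal N$, and also at the SIR vector $\boldsymbol\gamma(\mathbf p')/J'$. After division by $n$ and removal of a constant, the objective is therefore as close to $F$ as we wish. It has a local maximum in $\mathcal N$ with loss greater than $J'$.

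*Part 2.* For any $\boldsymbol\lambda\succ0$, the weights $\lambda_i\gamma_i(\mathbf 1)^{\alpha-1}$ produce that vector $\boldsymbol\lambda$ at $\mathbf p=\mathbf 1$. With these weights, the loss exceeds $J'$ whenever

$$\sum_i\lambda_i\,\phi\Big(\frac{\gamma_i(\mathbf p')}{J'\gamma_i(\mathbf 1)}\Big)>0. \tag{17}$$

Replace the two cells by a chain of $D$ copies of a cell, in which cell $\ell$ hears only cell $\ell-1$. Use the same $\boldsymbol\lambda$ in every cell. In the last cell, set the limit of the class-2 MS and its entry of $\mathbf p'$ to one. The point $\mathbf 1$ remains stationary. Each interior cell contributes the same positive amount to (17), so (17) holds for large $D$. Fix such a $D$.

Both stationarity and (17) survive if the functions $\log\gamma_i$ are changed by constants and by terms that are small in $C^1$ near $\mathbf 1$ and $\mathbf p'$. Indeed, we keep $\boldsymbol\nu$ and solve (3) again for $\boldsymbol\lambda$, reading $\mathbf I-\mathbf P$ as the Jacobian of $\log\boldsymbol\gamma$ in $\log\mathbf p$. We may therefore shrink the cross channels slightly, so that the relevant RoT is strictly below $\rho$.

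Let $m$ be a large integer, $\varepsilon=1/m$ and $d_\ell=m^{4(D-\ell)}$. Give a single BS the antenna space $\bigoplus_{\ell=1}^D\mathbb C^2\otimes\mathbb C^{d_\ell}$. Consider an MS of cell $\ell$ with direct channel $\mathbf h$ and cross channel $\mathbf g$. Replace it by a group of $n$ MSs with the same power limit and with channels

$$\mathbf v=n^{-1/2}\Big(\varepsilon\sqrt{d_\ell}\;\mathbf h\otimes\mathbf e_a\ \pm\ \sqrt{d_{\ell+1}}\;\mathbf g\otimes\mathbf e_{a'}\Big).$$

The two terms lie in blocks $\ell$ and $\ell+1$, and the second is absent when $\ell=D$. We take $n$ to be a large multiple of $2d_1^2$, and use each choice of the basis vectors $\mathbf e_a,\mathbf e_{a'}$ and of the sign equally often.

When powers are constant on groups, the cross terms cancel. The total covariance $\mathbf T$ is then block diagonal, with blocks $\mathbf T_\ell\otimes\mathbf I$. Here $\mathbf T_\ell$ differs by $O(\varepsilon^2)$ from the interference-plus-noise covariance of cell $\ell$ in the chain. The RoT bound therefore holds for small $\varepsilon$. By the matrix inversion lemma, an MS with power $p$ has

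$$\frac\gamma{1+\gamma}=p\,\mathbf v^H\mathbf T^{-1}\mathbf v=\frac{\varepsilon^2d_\ell}n\,p\,\Big(\mathbf h^H\mathbf T_\ell^{-1}\mathbf h+\varepsilon^2\mathbf g^H\mathbf T_{\ell+1}^{-1}\mathbf g\Big).$$

For small $\varepsilon$, and then large $n$, each $\log\gamma$ is $C^1$-close to its value in the chain, up to a constant. We can therefore choose weights, equal within each group, for which $\mathbf 1$ is stationary in the group powers and (17) holds.

Finally, the network is invariant under permutations of the basis within a block, sign changes of a block, and exchanges of identical MSs. These symmetries act transitively on each group. All members of a group thus have the same partial derivative, and $\mathbf 1$ is stationary in the individual powers. ■

## References

[1] T. Lan, P. Hande and M. Chiang, "Joint uplink power control, beamforming and bandwidth allocation for optimal QoS assignment," manuscript, Princeton University.

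[2] P. Hande, S. Rangan and M. Chiang, "Distributed uplink power control for optimal SIR assignment in cellular data networks," *Proc. IEEE INFOCOM*, 2006.

[3] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, vol. 6, no. 7, 2007.

[4] C. W. Tan and S. Chen, "DIFFRACT: Neuralized utility maximization for wireless networks by differentiable programming," arXiv:2606.07114, 2026.

[5] F. Rashid-Farrokhi, L. Tassiulas and K. J. R. Liu, "Joint optimal power control and beamforming in wireless networks using antenna arrays," *IEEE Trans. Commun.*, vol. 46, no. 10, 1998.

[6] Y.-F. Liu, M. Hong and Y.-H. Dai, "Max-min fairness linear transceiver design problem for a multi-user SIMO interference channel is polynomial time solvable," *IEEE Signal Process. Lett.*, vol. 20, no. 1, 2013.

[7] S. Stańczak, A. Feistel and D. Tomecki, "On utility-based power control and receive beamforming," *Proc. CISS*, 2007.

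[8] A. Feistel, S. Stańczak and D. Tomecki, "Joint utility-based power control and receive beamforming in decentralized wireless networks," *EURASIP J. Wireless Commun. Netw.*, article 751893, 2010.

[9] Q. Shi, M. Razaviyayn, Z.-Q. Luo and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

[10] K. Shen and W. Yu, "Fractional programming for communication systems—Part I: Power control and beamforming," *IEEE Trans. Signal Process.*, vol. 66, no. 10, 2018.

[11] L. Liu, R. Zhang and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," arXiv:1202.2231, 2012.

[12] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

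[13] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, no. 2, 2003.

[14] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, no. 5, 2015.

[15] M.-D. Choi, "A Schwarz inequality for positive linear maps on C\*-algebras," *Illinois J. Math.*, vol. 18, no. 4, 1974.

[16] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.
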